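# Stochastic target games have a universal worst-case scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games in which a player reacts to an adverse control and steers an SDE, with Lipschitz coefficients and compact action sets, toward a closed target. We construct one adverse control, independent of the coefficients and the target, with the following property. The target can be approached in probability against this single known control if and only if it can be reached almost surely against all controls, up to corrections of arbitrarily small total size. For continuous terminal payoffs of polynomial growth, we deduce that the Elliott–Kalton value of the zero-sum game equals the value of a one-player stochastic target problem. No corrections are needed for superhedging by a large investor when the asset volatility is nondegenerate. The robust price then equals the price in the single model and the limit of the quantile hedging prices. It satisfies the geometric dynamic programming principle and is the smallest viscosity supersolution of its equation. An example shows that the duality can fail for degenerate volatility.

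## 1. Introduction

Two players control the drift and volatility of a diffusion $Z$. The adverse player chooses a process $\nu$, and the other player answers through a nonanticipating strategy $\mathfrak u$. Given an initial condition $(t,z)$ and a closed set $G$, she wants to ensure that
$$Z^{\mathfrak u[\nu],\nu}_{t,z}(T)\in G\quad\text{a.s. for all }\nu. \tag{1.1}$$
Bouchard, Moreau and Nutz [5] introduced these games with a constraint on the expectation of a continuous loss $\ell(Z(T))$ in place of (1.1). Continuity allowed them to do without a measurable selection theorem for strategies.

We show that the adverse player can be replaced by one fixed process. Throughout, the coefficients are Markovian and Lipschitz in the state, and the action sets are compact. No convexity or Isaacs condition is imposed. We construct an adverse control $\nu^*$, adapted to the driving Brownian motion $W$, that does not depend on the coefficients, the target or the initial condition. It can be made to agree with any prescribed control with probability arbitrarily close to one. There are three main results.

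First, $G$ can be approached in probability against $\nu^*$ if and only if (1.1) can be achieved with an arbitrarily small, deterministic budget of corrections to the state (Theorem 2.1). The initial conditions with this property form the largest closed set satisfying a geometric partial differential inequality (Theorem 3.1).

Second, consider the monotone case $Z=(X,Y)$, where $Y$ is a wealth process that must dominate $g(X(T))$, with $g$ lower semicontinuous. The investor may influence $X$, the wealth dynamics may be nonlinear, and the market may be incomplete. If $X$ has nondegenerate volatility, the robust price $\gamma$, the prices $\gamma^\nu$ in the individual models and the robust quantile hedging prices $\gamma(\cdot,p)$ satisfy
$$\gamma=\max_\nu\gamma^\nu=\gamma^{\nu^*}=\lim_{p\uparrow1}\gamma(\cdot,p). \tag{1.2}$$
We also obtain a geometric dynamic programming principle (GDP) without relaxations, and a PDE characterization of $\gamma$ (Theorem 4.1). For degenerate $X$, it can happen that $\gamma=1$ while every $\gamma^\nu$ vanishes.

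Third, let $K$ be the value of the zero-sum game with a continuous payoff $\ell$ of polynomial growth. This is the threshold loss level of [5]. Theorem 5.1 states that
$$K(t,z)=\sup\Big\{p:\ \ell\big(Z^{u,\nu^*}_{t,z}(T)\big)\ge p+\int_t^T\alpha\,dW\ \text{ a.s. for some }u,\alpha\Big\}, \tag{1.3}$$
where $u$ is an ordinary control and $\sup_s\mathbb E|\alpha_s|^2<\infty$. Thus the solution of a nonconvex, possibly degenerate Isaacs equation is represented by a target problem with one player, one probability measure and no strategies.

The proofs rest on two mechanisms. The control $\nu^*$ switches on rare events, each of which is decided in a time window far shorter than its probability. Knowing the switching rule does not help, because the state cannot move appreciably within the window. In the other direction, a strategy with small expected loss is stopped and replaced by a more accurate one whenever it begins to fail. Only finitely many replacements occur, and this turns a constraint in expectation into an almost-sure one.

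Target problems with one player go back to Soner and Touzi [22]; controlled loss and its martingale reformulation are due to [4]. Almost-sure target games were studied by Bouchard and Nutz [6] and by Bayraktar and Li [3]. In both papers, the investor does not influence $X$, her action is mapped invertibly to the volatility of $Y$, and the characterization relies on a comparison principle for the target equation. We need none of these conditions in the nondegenerate case. Those papers allow unbounded actions, so their results are not contained in ours. The equality of the robust price with the supremum of the model prices is known for small investors; see, for example, [19, 21].

A single model can already reproduce a model-free price, as shown for stochastic volatility in [12] and for fully incomplete markets in [14]. The control randomization of Kharroubi and Pham [17] uses a related effect to represent Bellman equations. It has been extended to controller-and-stopper games [9, 20]. These works are the closest antecedents of $\nu^*$. To our knowledge, (1.2) and (1.3) are new when both players control the drift and volatility. Our use of stable sets and of an auxiliary guiding process follows Krasovskii and Subbotin [18]. Restarting arguments, and the distinction between limit-sure and almost-sure winning, are familiar from discrete games [13].

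Section 2 constructs $\nu^*$ and proves the general theorem. Section 3 derives the PDEs. Section 4 treats hedging under uncertainty, and Section 5 treats controlled loss.

## 2. Reduction to a single scenario

### 2.1. Problem statement

Let $W$ be an $m$-dimensional Brownian motion on the canonical space, with augmented filtration $(\mathcal F_s)_{s\le T}$. Let $U,V$ be nonempty compact metric spaces. Denote by $\mathcal U,\mathcal V$ the sets of progressively measurable processes with values in $U,V$. The coefficients
$$(\mu,\sigma):[0,T]\times\mathbb R^d\times U\times V\to\mathbb R^d\times\mathbb R^{d\times m}$$
are continuous, and Lipschitz in the state uniformly in the other variables. We write $Z^{u,\nu}_{t,z}$ for the solution of
$$dZ(s)=\mu(s,Z(s),u_s,\nu_s)\,ds+\sigma(s,Z(s),u_s,\nu_s)\,dW_s,\qquad Z(t)=z. \tag{2.1}$$
A solution started from an $\mathcal F_\tau$-measurable $\zeta$ at a stopping time $\tau$, and held constant before $\tau$, satisfies
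$$\mathbb E\Big[\sup_{s\le r\le s'}|Z(r)-Z(s)|^k\,\Big|\,\mathcal F_\tau\Big]\le C_k(1+|\zeta|)^k(s'-s)^{k/2},\qquad k\ge2, \tag{2.2}$$
for all controls. In particular, for $|\zeta|\le R$, the conditional laws of these processes form a tight family on path space.

A mapping from $\mathcal V$ to processes is *nonanticipating* if, for all $s,\nu_1,\nu_2$, the images of $\nu_1$ and $\nu_2$ agree on $(0,s]$ a.s. on the event $\{\nu_1=\nu_2\text{ on }(0,s]\}$. The set $\mathfrak U$ of strategies consists of the nonanticipating mappings $\mathcal V\to\mathcal U$, and $Z^{\mathfrak u,\nu}:=Z^{\mathfrak u[\nu],\nu}$. A family $\{\tau^\nu\}$ of stopping times is nonanticipating if $\nu\mapsto\mathbf 1_{(\tau^\nu,T]}$ is.

For continuous $\ell$ of polynomial growth, set
$$K(t,z):=\operatorname*{ess\,sup}_{\mathfrak u\in\mathfrak U}\ \operatorname*{ess\,inf}_{\nu\in\mathcal V}\ \mathbb E\big[\ell(Z^{\mathfrak u,\nu}_{t,z}(T))\,\big|\,\mathcal F_t\big].$$
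With $\mathcal L^{u,v}\psi:=\partial_t\psi+\mu^\top D\psi+\frac12\operatorname{Tr}[\sigma\sigma^\top D^2\psi]$, the associated Isaacs equation is
$$-\min_{v\in V}\max_{u\in U}\mathcal L^{u,v}w=0\quad\text{on }[0,T)\times\mathbb R^d. \tag{2.3}$$
An upper semicontinuous $w$ is a subsolution if $\min_v\max_u\mathcal L^{u,v}\psi\ge0$ at every local maximum of $w-\psi$ in this domain, for smooth $\psi$. Supersolutions are defined symmetrically.

We use the classical comparison theorem for (2.3) [11, 16]: a bounded subsolution lies below a bounded supersolution if it does so at time $T$. For bounded Lipschitz $\ell$, the function $K$ is deterministic and continuous, and it solves (2.3); see Lemma 2.4.

Fix a nonempty closed set $G\subset\mathbb R^d$. Let $K_G$ be the function $K$ associated with
$$\ell_G:=-\big(\operatorname{dist}(\cdot,G)\wedge1\big).$$
The *limit-sure reachability set* is
$$\hat\Lambda:=\{K_G=0\}\subset[0,T]\times\mathbb R^d.$$
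It is closed, and its sections $\hat\Lambda(t)$ satisfy $\hat\Lambda(T)=G$.

A *correction* is an adapted, left-continuous, $\mathbb R^d$-valued step process $c$ with finitely many jumps that vanishes on $[0,t]$. The corrected state $\tilde Z$ solves the integral form of (2.1) with $c(s)$ added on the right. We say that $G$ is *reached with tolerance $\varepsilon$* from $(t,z)$ if there is a nonanticipating mapping $\nu\mapsto(\mathfrak u[\nu],\mathfrak c[\nu])$ into controls and corrections such that
$$\operatorname{Var}_{[t,T]}(\mathfrak c[\nu])+\operatorname{dist}(\tilde Z(T),G)\le\varepsilon\quad\text{a.s. for all }\nu\in\mathcal V,$$
where $\operatorname{Var}$ denotes total variation.

### 2.2. The universal scenario

Fix a reference control $\nu^0\in\mathcal V$, a number $a\in(0,1)$ and a dense sequence $(q_n,v_n)_{n\ge1}$ in $(0,T)\times V$. Set
$$a_n:=a2^{-n^2},\qquad h_n:=a_n^4\wedge q_n,\qquad A_n:=\{W^1_{q_n}-W^1_{q_n-h_n}>c_n\},$$
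where $c_n$ is chosen so that $\mathbb P(A_n)=a_n$. Almost surely, only finitely many $A_n$ occur.

Define $\nu^*_s:=v_n$, where $n$ is the largest index such that $q_n<s$ and $A_n$ occurs. If there is no such largest index, set $\nu^*_s:=\nu^0_s$. Then $\nu^*\in\mathcal V$, and $\nu^*=\nu^0$ on all of $[0,T]$ with probability at least $1-a$. With $A_n':=\bigcup_{j>n}A_j$, we have
$$\nu^*=v_n\text{ on }(q_n,T]\times(A_n\setminus A_n'),\qquad \sqrt{h_n}+\mathbb P(A_n')=o(a_n). \tag{2.4}$$

**Theorem 2.1.** *For $(t,z)\in[0,T]\times\mathbb R^d$, the following are equivalent.*

*(a) $z\in\hat\Lambda(t)$.*

*(b) For every $\varepsilon>0$, the set $G$ is reached with tolerance $\varepsilon$ from $(t,z)$.*

*(c) $\sup_{u\in\mathcal U}\mathbb E[\ell_G(Z^{u,\nu}_{t,z}(T))]=0$ for every $\nu\in\mathcal V$.*

*(d) $\sup_{u\in\mathcal U}\mathbb E[\ell_G(Z^{u,\nu^*}_{t,z}(T))]=0$.*

Clearly (c) implies (d). If we keep the control from (b) and omit the correction, Gronwall's inequality gives $\mathbb E|\tilde Z(T)-Z(T)|^2\le C\varepsilon^2$. Hence (b) implies (c). The other two implications are proved in Sections 2.3 and 2.4.

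**Remark 2.2.** If $\sigma$ does not depend on the state, the Gronwall estimate holds pathwise. Then (a)–(d) are also equivalent to the solvability of (1.1), without corrections, for every $\varepsilon$-neighborhood of $G$. Section 4.2 shows that this fails for general $\sigma$.

### 2.3. Proof that (d) implies (a)

Apply the next result with $\ell=\ell_G$, $p=0$ and $\alpha=0$. The additional generality is needed in Section 5. Let $\mathcal A$ be the set of progressively measurable $\mathbb R^m$-valued processes with $\sup_s\mathbb E|\alpha_s|^2<\infty$.

**Proposition 2.3.** *Let $\ell$ be bounded and Lipschitz, and let $P=p+\int_t^\cdot\alpha\,dW$ with $\alpha\in\mathcal A$. Suppose that there are $u_k\in\mathcal U$ such that $Z^k:=Z^{u_k,\nu^*}_{t,z}$ satisfies*
$$\big(P(T)-\ell(Z^k(T))\big)^+\to0\quad\text{in probability}.$$
*Then $p\le K(t,z)$.*

*Proof.* We may assume that $t<T$. The hypothesis implies $P(T)\le\sup\ell$. Hence $P\le\sup\ell$, and the assumed convergence also holds in $L^1$. Along a subsequence, $\Xi^k:=(Z^k,P)$ converges in law to a measure $Q$ on $C([t,T];\mathbb R^{d+1})$. Let $S$ be the closure of
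$$\{(s,\xi(s)):\ s\in[t,T],\ \xi\in\operatorname{supp}Q\}.$$
With $\sup\emptyset=-\infty$, define on $[0,T]\times\mathbb R^d$
$$w(s,z'):=(\inf\ell)\vee\sup\{p':(s,z',p')\in S\}.$$
This function is bounded and upper semicontinuous, and $w(t,z)\ge p$. By comparison, it suffices to show that $w(T,\cdot)\le\ell$ and that $w$ is a subsolution of (2.3).

*Step 1. The terminal condition.* By the martingale property and (2.2),
$$P(s)\le\ell(Z^k(s))+C(1+|Z^k(s)|)\sqrt{T-s}+\mathbb E\big[(P(T)-\ell(Z^k(T)))^+\,\big|\,\mathcal F_s\big].$$
The last term tends to zero in $L^1$. Thus $p'\le\ell(z')+C(1+|z'|)\sqrt{T-s}$ for all $(s,z',p')\in S$, which gives $w(T,\cdot)\le\ell$.

*Step 2. Localization.* Let $w-\psi$ have a strict local maximum, equal to zero, at $(s_0,z_0)$ with $s_0<T$. If $w(s_0,z_0)=\inf\ell$, then $\psi$ has a local minimum there and the subsolution inequality is immediate. Otherwise, $(s_0,z_0,\psi(s_0,z_0))\in S$.

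Suppose that the subsolution inequality fails. There are then a nonempty open set $V_0\subset V$, an open ball $B$ around $(s_0,z_0)$ of radius less than $T-s_0$, and $\eta>0$ such that, at nonnegative times,
$$\mathcal L^{u,v}\psi\le0\ \text{ on }\bar B\times U\times V_0,\qquad w\le\psi-3\eta\ \text{ on }\partial B. \tag{2.5}$$
The open set
$$O:=\{(s,z',p'):\ (s,z')\in B,\ p'>\psi(s,z')-\eta\}$$
meets $S$. Hence some path $\xi\in\operatorname{supp}Q$ satisfies $(s,\xi(s))\in O$ throughout a nondegenerate compact interval $I\subset(t,T)$. The paths with this property form an open set, whose $Q$-measure $c$ is positive.

There are infinitely many $n$ with $[q_n-h_n,q_n]\subset I$ and $v_n\in V_0$. Fix one, put $r:=q_n-h_n$, and let
$$D_k:=\{(r,\Xi^k(r))\in O\}\cap A_n\in\mathcal F_{q_n}.$$
Since $A_n$ is independent of $\mathcal F_r$, the portmanteau theorem gives
$$\liminf_k\mathbb P(D_k)\ge ca_n. \tag{2.6}$$
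Set $\Delta:=P-\psi(\cdot,Z^k)$. Let $\theta$ be the first time from $r$ onward at which $(\cdot,Z^k)\notin B$. On $D_k$, we have $(\theta,Z^k(\theta))\in\partial B$.

*Step 3. A lower bound.* The constants below do not depend on $n$ or $k$. By Itô's formula and the definition of $\mathcal A$,
$$\mathbb E\big[\mathbf 1_{D_k}|\Delta(\theta\wedge q_n)-\Delta(r)|\big]\le C\sqrt{h_n}.$$
The martingale part of $\Delta(\theta)-\Delta(\theta\wedge q_n)$ has conditional mean zero given $\mathcal F_{q_n}$. Its drift is bounded, and it is nonnegative on $A_n\setminus A_n'$ by (2.4) and (2.5). Since $\Delta(r)>-\eta$ on $D_k$, we obtain
$$\mathbb E[\mathbf 1_{D_k}\Delta(\theta)]\ge-\eta\,\mathbb P(D_k)-C\sqrt{h_n}-C\,\mathbb P(A_n').$$

*Step 4. An upper bound.* Consider the paths whose graph meets
$$\{(s,z',p'):\ (s,z')\in\partial B,\ p'\ge\psi(s,z')-2\eta\}.$$
They form a closed set, which is disjoint from $\operatorname{supp}Q$ by (2.5). Therefore $\mathbb P(D_k\cap\{\Delta(\theta)\ge-2\eta\})\to0$. As $\Delta(\theta)\le C$ on $D_k$,
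$$\mathbb E[\mathbf 1_{D_k}\Delta(\theta)]\le-2\eta\,\mathbb P(D_k)+o(1)\qquad(k\to\infty).$$
Together with Step 3 and (2.6), this yields
$$\eta ca_n\le C\big(\sqrt{h_n}+\mathbb P(A_n')\big).$$
For large $n$, this contradicts (2.4). ∎

### 2.4. Proof that (a) implies (b)

Fix $u_0\in U$. A *rule* consists of a grid $t_i=ih$, with $T/h\in\mathbb N$, and Borel maps $\pi_i:\mathbb R^d\times V\to U$. When started at a stopping time $\tau$, the rule plays $u_0$ until the first grid time $\bar\tau\ge\tau$. Afterwards, it plays $\pi_i(Z(t_i),\nu_s)$ for $s\in(t_i,t_{i+1}]$.

The next lemma is a version of the classical results in [7, 15]. We include the argument for the present class of strategies. It does not use Section 2.3.

**Lemma 2.4.** *Let $\ell$ be bounded and Lipschitz. Then $K$ is deterministic, bounded and continuous, is Lipschitz in $z$ uniformly in $t$, and solves (2.3) with $K(T,\cdot)=\ell$.*

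*Moreover, there are functions $K^h$ on the grids, with values in $[\inf\ell,\sup\ell]$, that converge locally uniformly to $K$ as $h\to0$. For each $h$, there is a rule under which, for every $\nu$ and every start $(\tau,\zeta)$,*
$$\mathbb E[K^h(t_{i+1},Z(t_{i+1}))\,|\,\mathcal F_{t_i}]\ge K^h(t_i,Z(t_i))-h^2\quad\text{on }\{\tau\le t_i\}. \tag{2.7}$$

*Proof.* Starting from $\ell$ at time $T$, define $K^h$ and $\bar K^h$ backward by the respective operators
$$f\mapsto\sup_{\hat u}\inf_{\nu\in\mathcal V}\mathbb E f\big(Z^{\hat u(\nu),\nu}_{t_i,\cdot}(t_{i+1})\big),\qquad f\mapsto\inf_{v\in V}\sup_{u\in\mathcal U}\mathbb E f\big(Z^{u,v}_{t_i,\cdot}(t_{i+1})\big),$$
where $\hat u:V\to U$ is Borel. Both operators are monotone, commute with the addition of constants, and multiply Lipschitz constants by at most $e^{Ch}$. For smooth bounded $\psi$ with bounded derivatives, Itô's formula shows that both send $\psi(t_{i+1},\cdot)$ to
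$$\psi(t_i,\cdot)+h\min_v\max_u\mathcal L^{u,v}\psi(t_i,\cdot)+o(h),$$
locally uniformly.

If $f\ge\ell$ is smooth and constant outside a compact set, both schemes lie below $f+C_f(T-t_i)$. The symmetric bound holds for $f\le\ell$. Thus their upper and lower relaxed limits equal $\ell$ at time $T$. By Barles and Souganidis [2], the upper and lower relaxed limits of a bounded, monotone and consistent scheme are a subsolution and a supersolution. Comparison shows that both schemes converge locally uniformly to the same solution $w$, which is Lipschitz in $z$.

The expectations above are Lipschitz in $z$, uniformly in the controls. We can therefore choose $h^2$-optimal $\hat u$ and $v$ that are constant on the cells of a countable Borel partition of $\mathbb R^d$. The first choice defines a rule. Conditioning on the Brownian path up to $t_i$ (the pseudo-Markov property [10]) gives (2.7). Summing and letting $h\to0$ gives $K\ge w$.

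Denote the second choice by $\hat v_i(z)$. Against any nonanticipating strategy, the recursion $\nu=\hat v_i(Z(t_i))$ on $(t_i,t_{i+1}]$ defines an adverse control. Under it, $\bar K^h$ satisfies the reverse of (2.7), with error $+h^2$. Hence $K\le w$. ∎

**Lemma 2.5.** *For all $R,\eta>0$, there is a rule with the following property. For every $\nu$, every stopping time $\tau\le T$ and every $\mathcal F_\tau$-measurable $\zeta$, the state started from $(\tau,\zeta)$ satisfies*
$$\mathbb P\big(\operatorname{dist}(Z(s),\hat\Lambda(s))\le\eta\text{ for all }s\in[\tau,T]\ \big|\ \mathcal F_\tau\big)\ge1-\eta$$
*on $\{\zeta\in\hat\Lambda(\tau),\ |\zeta|\le R\}$.*

*Proof.* We use the rules of Lemma 2.4 for $\ell_G$, and assume $\eta\le1$. All probabilities are conditional on $\mathcal F_\tau$, and all estimates are uniform in $(\nu,\tau,\zeta)$ on the stated event.

*Step 1. As $h\to0$, $\sup_{s\ge\tau}|K_G(s,Z(s))|\to0$ in probability.* By (2.7),
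$$-K^h(t_i,Z(t_i))+h(T-t_i),\qquad t_i\ge\bar\tau,$$
is a nonnegative supermartingale. Its initial expectation tends to zero by (2.2), since $K_G(\tau,\zeta)=0$ and the bounded functions $K^h$ converge locally uniformly to $K_G$. By the maximal inequality, its maximum tends to zero in probability. The claim follows from tightness and the continuity of $K_G$.

*Step 2. If $z'\in\hat\Lambda(r)$ and $r\le s$, then*
$$\operatorname{dist}(z',\hat\Lambda(s))\le C(1+|z'|)\sqrt{s-r}. \tag{2.8}$$
Start the rules from $(r,z')$ and let $h\to0$. By Step 1, every limit law of $Z(s)$ is carried by $\hat\Lambda(s)$. By (2.2), its second moment about $z'$ is at most $C^2(1+|z'|)^2(s-r)$. This gives (2.8).

*Step 3. Conclusion.* By tightness, choose $R'$ and a finite grid $(s_j)$, both independent of $h$, with the following property. With probability at least $1-\eta/2$, we have $|Z|\le R'$ and the oscillation of $Z$ on each grid interval is at most $\eta/3$. Refine the grid so that $C(2+R')\sqrt{s_{j+1}-s_j}\le\eta/3$.

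By compactness, there is $\beta>0$ such that $|z'|\le R'$ and $|K_G(s_j,z')|\le\beta$ imply $\operatorname{dist}(z',\hat\Lambda(s_j))\le\eta/3$, for every $j$. By Step 1, choose $h$ so that $\sup_s|K_G(s,Z(s))|\le\beta$ with probability at least $1-\eta/2$.

Work on the intersection of these two events. Given $s\ge\tau$, let $r$ be the larger of $\tau$ and the last $s_j\le s$. Then $|Z(s)-Z(r)|\le\eta/3$ and $\operatorname{dist}(Z(r),\hat\Lambda(r))\le\eta/3$. Applying (2.8) to a nearest point of $\hat\Lambda(r)$ completes the proof. ∎

We now prove (b). Let $z\in\hat\Lambda(t)$, $t<T$ and $\varepsilon\le1/4$. Set $\eta_n:=\varepsilon2^{-n}$ and $R_0:=|z|$. Using (2.2), choose $R_{n+1}\ge R_n+1$ so that a state started in the ball of radius $R_n+1$ leaves the ball of radius $R_{n+1}$ with conditional probability at most $1/4$. Since $\hat\Lambda$ is closed, the sets
$$C_n:=\{(s,z'):\ \operatorname{dist}(z',\hat\Lambda(s))\le\eta_n,\ |z'|\le R_n\}$$
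are compact.

Start at $\tau_0:=t$. Suppose that $\tau_n<T$ and $(\tau_n,\tilde Z(\tau_n))\in C_n$. Correct the state to a measurably chosen nearest point of $\hat\Lambda(\tau_n)$. This costs at most $\eta_n$, and nothing if $n=0$. From that point, run the rule of Lemma 2.5 for $(R_n+1,\eta_{n+1})$ until
$$\tau_{n+1}:=\inf\{s>\tau_n:\ (s,\tilde Z(s))\notin C_{n+1}\}\wedge T.$$
The corrected point lies in $C_{n+1}$, and the path is continuous during this stage. Hence $(\tau_{n+1},\tilde Z(\tau_{n+1}))\in C_{n+1}$, so the construction can continue. Moreover,
$$\mathbb P(\tau_{n+1}<T\,|\,\mathcal F_{\tau_n})\le1/2\quad\text{on }\{\tau_n<T\}.$$
For each $\nu$, the first index $N$ with $\tau_N=T$ is therefore a.s. finite. The corrections total at most $\eta_1+\dots+\eta_{N-1}$, and $\operatorname{dist}(\tilde Z(T),G)\le\eta_N$. The sum is at most $\varepsilon$.

Finally, suppose that $\nu_1=\nu_2$ on $(0,s]$ on some event. Pathwise uniqueness and induction over the stages show that the times $\tau_n\wedge s$, the controls and the corrections up to $s$ agree a.s. on that event. The construction is thus nonanticipating, and Theorem 2.1 is proved. ∎

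## 3. The dynamic programming equation

### 3.1. PDE for the reachability set

Call a closed set $S\subset[0,T]\times\mathbb R^d$ *stable* if the following holds. Whenever a smooth $\varphi$ has a local maximum over $S$ at a point $(s,z)\in S$ with $s<T$, for every $v\in V$ there is $u\in U$ such that
$$\sigma(s,z,u,v)^\top D\varphi(s,z)=0,\qquad\mathcal L^{u,v}\varphi(s,z)\le0. \tag{3.1}$$
This is the supersolution property of [5, Theorem 3.4] for $1-\mathbf 1_S$, with the loss variable omitted. Without an adverse player, it is a stochastic viability criterion, and the next proof follows ideas from [1, 8].

**Theorem 3.1.** *The set $\hat\Lambda$ is the largest stable set $S$ with $S(T)\subset G$.*

*Proof.* First, the equality in (3.1) can be omitted from the definition. To see this, normalize $\varphi(s,z)=0$. For $\lambda>0$, the function $\varphi+\lambda\varphi^2$ also has a local maximum over $S$ at $(s,z)$. The inequality for this function reads
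$$\mathcal L^{u,v}\varphi+\lambda|\sigma^\top D\varphi|^2\le0.$$
Letting $\lambda\to\infty$ and using compactness of $U$ gives both parts of (3.1). It follows that $S$ is stable exactly when $\mathbf 1_S-1$ is a subsolution of (2.3).

If $S$ is stable and $S(T)\subset G$, comparison gives $\mathbf 1_S-1\le K_G$. Hence $S\subset\hat\Lambda$. Conversely, (2.3) is positively homogeneous, so the functions $(nK_G)\vee(-1)$ are subsolutions. Their decreasing limit $\mathbf 1_{\hat\Lambda}-1$ is again a subsolution. ∎

### 3.2. PDE in the monotone case

Let $Z=(X,Y)$ take values in $\mathbb R^{d-1}\times\mathbb R$, with
$$\begin{aligned}dX&=\mu_X(s,X,u,\nu)\,ds+\sigma_X(s,X,u,\nu)\,dW,\\ dY&=\mu_Y(s,X,Y,u,\nu)\,ds+\sigma_Y(s,X,Y,u,\nu)\,dW.\end{aligned}$$
Let $G=\{(x,y):y\ge g(x)\}$, where $g:\mathbb R^{d-1}\to\mathbb R$ is lower semicontinuous.

Two solutions with the same controls, started at $\tau$ from $(x,y)$ and $(x,y')$, satisfy $Y-Y'=(y-y')\mathcal E$. Here $\mathcal E$ is a stochastic exponential with uniformly bounded drift and volatility coefficients. There is thus a constant $\kappa\in(0,1/2)$, independent of the controls and the start, such that
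$$\mathbb P\Big(\inf_{[\tau,T]}\mathcal E\ge2\kappa\,\Big|\,\mathcal F_\tau\Big)\ge7/8. \tag{3.2}$$
Since $\mathcal E>0$, the function $K_G$ is nondecreasing in $y$. Hence $\hat\Lambda$ is the epigraph of a lower semicontinuous function $\hat\gamma$, and $\hat\gamma(T,\cdot)=g$.

We have $\hat\gamma>-\infty$. Indeed, $g$ is locally bounded below. For very negative $y$, (2.2) and (3.2) therefore give $\operatorname{dist}(Z(T),G)\ge1$ with probability at least $1/2$, for all controls.

Let $\mathcal L_X^{u,v}$ be the space-time generator of $X$. A lower semicontinuous $w:[0,T]\times\mathbb R^{d-1}\to(-\infty,\infty]$ is a *supersolution of the target equation* if the following holds. At each finite local minimum $(s,x)$ of $w-\phi$, with $s<T$ and $\phi$ smooth, for every $v$ there is $u$ such that
$$\sigma_Y(s,x,w,u,v)=D\phi^\top\sigma_X(s,x,u,v),\qquad\mu_Y(s,x,w,u,v)\ge\mathcal L_X^{u,v}\phi. \tag{3.3}$$

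**Theorem 3.2.** *The function $\hat\gamma$ is the smallest supersolution of the target equation that dominates $g$ at time $T$.*

*Proof.* Applying (3.1) to $\phi(s,x)-y$ shows that $\hat\gamma$ is a supersolution. By Theorem 3.1, it remains to show that the epigraph $S$ of any supersolution $w$ is stable.

Fix $v$, and let $\varphi$ have a local maximum over $S$ at $\zeta_0=(s_0,x_0,y_0)$, with $s_0<T$. As in the preceding proof, we only need $\min_u\mathcal L^{u,v}\varphi(\zeta_0)\le0$. Since $S$ is an epigraph, $\partial_y\varphi(\zeta_0)\le0$.

*Case 1: $\partial_y\varphi(\zeta_0)<0$.* By the implicit function theorem, locally
$$\varphi-\varphi(\zeta_0)=\varrho\cdot(\phi(s,x)-y)$$
with smooth $\phi$ and $\varrho>0$. The maximum property gives $w\ge\phi$ near $(s_0,x_0)$ and $w(s_0,x_0)=\phi(s_0,x_0)=y_0$. Take $u$ from (3.3). The equality there removes the cross term in the product rule, so
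$$\mathcal L^{u,v}\varphi(\zeta_0)=\varrho\,(\mathcal L^{u,v}_X\phi-\mu_Y)\le0.$$

*Case 2: $\partial_y\varphi(\zeta_0)=0$.* Then $\partial_{yy}\varphi(\zeta_0)\le0$. We may subtract $\iota(y-y_0)^2+|\zeta-\zeta_0|^4$ from $\varphi$ and let $\iota\downarrow0$ at the end. Hence we may assume that the maximum is strict and that $\partial_{yy}\varphi<0$ near $\zeta_0$.

Let $\bar y(s,x)$ be the smooth local solution of $\partial_y\varphi=0$, and put $\bar\varphi(s,x):=\varphi(s,x,\bar y(s,x))$. Then $\varphi\le\bar\varphi$ near $\zeta_0$.

Let $\zeta_\varepsilon=(s_\varepsilon,x_\varepsilon,y_\varepsilon)$ maximize the upper semicontinuous function $\varphi-\varepsilon w$ over the intersection of $S$ with a small closed ball around $\zeta_0$. On this set $w$ is bounded, so $\zeta_\varepsilon\to\zeta_0$ as $\varepsilon\downarrow0$. For small $\varepsilon$, we also have $\partial_y\varphi(\zeta_\varepsilon)\le0$.

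If $y_\varepsilon=w(s_\varepsilon,x_\varepsilon)$, then $\varphi-\varepsilon y$ has a local maximum over $S$ at $\zeta_\varepsilon$. Case 1 gives $\min_u\mathcal L^{u,v}\varphi(\zeta_\varepsilon)\le C\varepsilon$.

If $y_\varepsilon>w(s_\varepsilon,x_\varepsilon)$, then $y_\varepsilon=\bar y(s_\varepsilon,x_\varepsilon)$, and $w-\bar\varphi/\varepsilon$ has a local minimum at $(s_\varepsilon,x_\varepsilon)$. At nearby points with $w\le\bar y$, this follows from the maximality of $\zeta_\varepsilon$. At the other nearby points, $w$ exceeds $w(s_\varepsilon,x_\varepsilon)$ by a fixed amount, and it follows from the continuity of $\bar\varphi$. Thus (3.3) provides $u$ with $\mathcal L_X^{u,v}\bar\varphi\le C\varepsilon$. Since $\bar\varphi$ touches $\varphi$ from above at $\zeta_\varepsilon$, we again have $\mathcal L^{u,v}\varphi(\zeta_\varepsilon)\le C\varepsilon$.

Letting $\varepsilon\downarrow0$ completes the proof. ∎

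## 4. Application to hedging under uncertainty

We keep the setting of Section 3.2. The process $X$ describes prices and factors, $Y$ is the wealth, and each $\nu$ is a model. Define
$$\begin{aligned}
\gamma(t,x)&:=\inf\{y:\ \exists\,\mathfrak u\in\mathfrak U\ \ \forall\nu,\ \ Z^{\mathfrak u,\nu}_{t,x,y}(T)\in G\text{ a.s.}\},\\
\gamma^\nu(t,x)&:=\inf\{y:\ \exists\,u\in\mathcal U,\ \ Z^{u,\nu}_{t,x,y}(T)\in G\text{ a.s.}\},\\
\gamma(t,x,p)&:=\inf\{y:\ \exists\,\mathfrak u\in\mathfrak U\ \ \forall\nu,\ \ \mathbb P(Z^{\mathfrak u,\nu}_{t,x,y}(T)\in G\,|\,\mathcal F_t)\ge p\text{ a.s.}\},
\end{aligned}$$
with $\inf\emptyset=+\infty$. No corrections are allowed in these definitions.

**Assumption (R).** At least one of the following holds.

(R1) The matrix $\sigma_X\sigma_X^\top$ is invertible at every $(s,x,u,v)$.

(R2) The function $\hat\gamma$ is finite and continuous on $[0,T]\times\mathbb R^{d-1}$.

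**Theorem 4.1.** *Under Assumption (R),*
$$\gamma=\max_{\nu\in\mathcal V}\gamma^\nu=\gamma^{\nu^*}=\lim_{p\uparrow1}\gamma(\cdot,p)=\hat\gamma.$$
*In particular, $\gamma$ is the smallest supersolution of the target equation that dominates $g$ at time $T$. Moreover, with $(X,Y)=Z^{\mathfrak u,\nu}_{t,x,y}$, the following hold.*

*(GDP1) If $y>\gamma(t,x)$, there is $\mathfrak u\in\mathfrak U$ such that $Y>\gamma(\cdot,X)$ on $[t,T]$ a.s., for all $\nu$.*

*(GDP2) Suppose that $\mathfrak u\in\mathfrak U$ and a nonanticipating family $\{\tau^\nu\}$ of $[t,T]$-valued stopping times satisfy $Y(\tau^\nu)\ge\gamma(\tau^\nu,X(\tau^\nu))$ a.s. for all $\nu$. Then $y\ge\gamma(t,x)$.*

Under (R1), nothing is assumed about the set of actions solving the equality in (3.3). It may be empty or vary discontinuously. In particular, the Lipschitz selectors used in [5] are not needed.

### 4.1. Proof of Theorem 4.1

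Let $e$ be the unit vector in the $y$-direction. We first show that extra capital can absorb a small displacement of the state.

**Lemma 4.2.** *Under Assumption (R), for all $R,\delta>0$ there is $\eta>0$ such that*
$$s<T,\quad|z|\le R,\quad\operatorname{dist}(z,\hat\Lambda(s))\le\eta\quad\Longrightarrow\quad z+\delta e\in\hat\Lambda(s).$$

*Proof.* Under (R2), this follows from uniform continuity on compact sets. Assume (R1). By compactness, there is $c\in(0,1]$ such that, for all $s,u,v$, all $|z'|\le R+3$ and all $q=(q_x,q_y)$,
$$\sigma(s,z',u,v)^\top q=0\quad\Longrightarrow\quad c|q_x|\le|q_y|.$$

*Step 1. Let $s<T$ and $|z'|\le R+3$. If $z'$ is a nearest point of $\hat\Lambda(s)$ to $z'+q$, then $c|q_x|\le-q_y$.*

The function $\varphi(\zeta):=-|\zeta-z'-q|^2-|\zeta-z'|^2$ has its unique maximum over $\hat\Lambda(s)$ at $z'$. Hence the maximizers of $\varphi(\zeta)-j(r-s)^2$ over $(r,\zeta)\in\hat\Lambda$ converge to $(s,z')$ as $j\to\infty$. Apply the equality in (3.1) at these points and pass to the limit. Since $D\varphi(z')=2q$, we obtain $\sigma(s,z',u,v)^\top q=0$ for some $u,v$. Finally, $q_y\le0$ because $\hat\Lambda(s)$ is an epigraph.

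*Step 2. Conclusion.* We use the classical invariance argument for closed sets. We may assume $\delta\le1/2$, and set $\eta:=c\delta/2$. Given $(s,z)$ as in the lemma, take $z_0\in\hat\Lambda(s)$ with $|z-z_0|\le\eta$. Then $\xi:=z+\delta e-z_0$ satisfies $|\xi|\le1$ and $|\xi_x|\le c\xi_y$.

Consider the continuous function
$$f(r):=\operatorname{dist}(z_0+r\xi,\hat\Lambda(s))^2,\qquad r\in[0,1].$$
Let $z'$ be a nearest point to $z_0+r\xi$, so that $|z'|\le R+3$, and let $q:=z_0+r\xi-z'$. The upper right Dini derivative of $f$ at $r$ is at most $2q\cdot\xi$, which is nonpositive by Step 1. As $f(0)=0$, we obtain $f(1)=0$. ∎

**Lemma 4.3.** *Let Assumption (R) hold. Suppose that a strategy $\mathfrak u$ and a nonanticipating family $\{\tau^\nu\}$ satisfy $Y(\tau^\nu)>\hat\gamma(\tau^\nu,X(\tau^\nu))$ a.s. for all $\nu$. Then there is a strategy that agrees with $\mathfrak u$ up to $\tau^\nu$ and under which $Y>\hat\gamma(\cdot,X)$ on $[\tau^\nu,T]$ a.s., for all $\nu$.*

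*Proof.* Set $\delta_n:=\kappa^n$, with $\kappa$ from (3.2), and $R_0:=1$. Choose $R_{n+1}\ge R_n+1$ so that a state started in the ball of radius $R_n+1$ leaves the ball of radius $R_{n+1}$ with conditional probability at most $1/8$. The compact sets
$$C_n:=\{(s,z):\ z-\delta_ne\in\hat\Lambda(s),\ |z|\le R_n\}$$
increase to $\{y>\hat\gamma(s,x)\}$. Let $\eta_n\le1/8$ be given by Lemma 4.2 for $(R_{n+1},\delta_{n+1})$.

*Step 1. From $C_n$, the player can stay in $C_{n+1}$ until $T$ with conditional probability at least $1/2$.*

Suppose that $(\tau,Z(\tau))\in C_n$ and $\tau<T$. Start an auxiliary state $Z'$ from $Z(\tau)-\delta_ne$, and steer it by the rule of Lemma 2.5 for $(R_n+1,\eta_n)$. Apply the same control to $Z$. Then $Z=Z'+\delta_n\mathcal Ee$.

Each of the following four properties holds throughout $[\tau,T]$ with conditional probability at least $7/8$:
$$|Z|\le R_{n+1},\qquad|Z'|\le R_{n+1},\qquad\operatorname{dist}(Z',\hat\Lambda(\cdot))\le\eta_n,\qquad\delta_n\mathcal E\ge2\delta_{n+1}.$$
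When all four hold, Lemma 4.2 gives $Z'(s)+\delta_{n+1}e\in\hat\Lambda(s)$ for $s<T$. The point $Z(s)-\delta_{n+1}e$ lies vertically above this one. Hence $(s,Z(s))\in C_{n+1}$ for $s<T$, and also for $s=T$ by closedness.

*Step 2. Iteration.* At time $\tau^\nu$, select the smallest $n$ with $(\tau^\nu,Z(\tau^\nu))\in C_n$. Follow Step 1 until the exit time from $C_{n+1}$. By continuity, the state still belongs to $C_{n+1}$ at that time. If this time is less than $T$, repeat with $n+1$ and a new auxiliary state.

Each stage is the last with conditional probability at least $1/2$. For each $\nu$, there are thus a.s. finitely many stages, and the path remains in $\bigcup_nC_n$. The resulting strategy is nonanticipating by the argument at the end of Section 2.4. ∎

*Proof of Theorem 4.1.* The implication from (d) to (a) in Theorem 2.1 gives the first inequality in
$$\hat\gamma\le\gamma^{\nu^*}\le\sup_\nu\gamma^\nu\le\gamma.$$
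The others follow from the definitions. If $y>\gamma(t,x,p)$, then $K_G(t,x,y)\ge p-1$. Hence we also have
$$\hat\gamma\le\lim_{p\uparrow1}\gamma(\cdot,p)\le\gamma.$$
Lemma 4.3 with $\tau^\nu=t$ shows that $\gamma\le\hat\gamma$. All these functions therefore coincide, and the same lemma gives (GDP1).

For (GDP2), increase the initial capital to $y+\varepsilon$, keeping the same strategy and stopping times. Since $\mathcal E>0$, the inequality at $\tau^\nu$ becomes strict. Lemma 4.3 gives $y+\varepsilon\ge\gamma(t,x)$ for every $\varepsilon>0$. ∎

### 4.2. A duality gap in the degenerate case

Let $T=4$, $m=1$, $U=\{-1,1\}$ and $V=[-1,1]$. For $i=1,\dots,4$, let $\beta_i\ge0$ be a smooth function of time, supported in $[i-1,i]$, with integral one. Let $Y$ be constant, and let
$$\begin{aligned}dX^1&=(\beta_1u+\beta_2\nu)\,ds,\qquad dX^2=\beta_3u\,ds,\\ dX^3&=\beta_3(|X^2|-|X^1|)\,ds+\beta_4X^3\,dW.\end{aligned}$$
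Take $g(x):=(x^3)^+\wedge1$, where $x^3$ is the third coordinate.

**Proposition 4.4.** *In this example, $\gamma(0,0)=1$, whereas $\hat\gamma(0,0)=0$ and $\gamma^\nu(0,0)=0$ for every $\nu$.*

*Proof.* We have
$$X^3(3)=\int\beta_3|X^2|\,ds-|X^1(2)|.$$
The integral is strictly positive for every control, since $u$ never vanishes. It can be made arbitrarily small by alternating $u$ rapidly. Moreover, $X^3(4)$ equals $X^3(3)$ times an independent nondegenerate lognormal variable.

Fix $\nu$. Choose $c\in[-1,1]$ that is not an atom of the law of $-\int\beta_2\nu\,ds$, and steer $X^1(1)$ to $c$. Then $X^1(2)\ne0$ a.s. Choosing the alternation frequency at time $2$, we obtain $X^3(3)<0$ a.s. Hence $\gamma^\nu(0,0)=0$. Theorem 2.1 and $g\ge0$ give $\hat\gamma(0,0)=0$.

Now fix a strategy, and let $\xi$ be the value of $X^1(1)$ against $\nu\equiv0$. Against $\nu=-\xi\mathbf 1_{(1,4]}$, we have $X^1(2)=0$ and so $X^3(3)>0$. Thus $g(X(4))=1$ with positive probability, and $\gamma(0,0)=1$. ∎

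## 5. Application to games with controlled loss

We return to the general dynamics of Section 2.1, where $\sigma$ may be degenerate. In the problem of [5], the loss level $p$ is attainable if $p<K(t,z)$ and unattainable if $p>K(t,z)$; see [5, Lemma 2.4]. The next theorem replaces the strategy and the family of martingales used there by one control and one martingale.

**Theorem 5.1.** *Let $\ell$ be continuous and of polynomial growth. Then*
$$K(t,z)=\sup\Big\{p:\ \exists\,(u,\alpha)\in\mathcal U\times\mathcal A,\quad\ell\big(Z^{u,\nu^*}_{t,z}(T)\big)\ge p+\int_t^T\alpha\,dW\ \text{ a.s.}\Big\}. \tag{5.1}$$
*If $\ell$ is bounded and Lipschitz, and $\lambda$ is a Lipschitz constant of $K$ in $z$, then also*
$$K(t,z)=\lim_{\theta\to\infty}\ \sup_{u\in\mathcal U,\ |b|\le\lambda}\ -\frac1\theta\log\mathbb E\exp\Big(-\theta\Big[\ell(Z(T))-\int_t^Tb^\top\sigma\,dW\Big]\Big). \tag{5.2}$$
*Here $b$ is a progressively measurable $\mathbb R^d$-valued process, $Z=Z^{u,\nu^*}_{t,z}$, and $\sigma$ is evaluated along $(\cdot,Z,u,\nu^*)$.*

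*Proof.* In Steps 1–3, let $\ell$ be bounded and Lipschitz.

*Step 1. An auxiliary monotone game.* Let $Z$ play the role of $X$, enlarge the player's action to $(u,b)\in U\times\{|b|\le\lambda\}$, and set
$$dY=-b^\top\sigma(s,Z,u,\nu)\,dW,\qquad g:=-\ell.$$
We claim that $\hat\gamma=-K$ in this game.

Suppose that $-K-\phi$ has a local minimum at a point with $s<T$. Then $|D\phi|\le\lambda$ there. Since $K$ is a subsolution of (2.3), for every $v$ there is $u$ with $\mathcal L^{u,v}\phi\le0$. Taking $b=-D\phi$ gives (3.3). Theorem 3.2 now yields $\hat\gamma\le-K$.

Conversely, let $y\ge\hat\gamma(t,z)$ and $\varepsilon\in(0,1)$. There is a strategy for which the terminal distance $D$ to the auxiliary target satisfies $\mathbb E[D\wedge1\,|\,\mathcal F_t]\le\varepsilon$ for all $\nu$. The shortfall $(-\ell(Z(T))-Y(T))^+$ is at most $CD$, and its conditional second moment is bounded uniformly in the controls. Its conditional mean is therefore at most $C\sqrt\varepsilon$. Since $Y$ is a martingale, $K(t,z)\ge-y-C\sqrt\varepsilon$. This proves the claim.

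*Step 2. Proof of (5.1).* By Proposition 2.3, the right-hand side is at most $K(t,z)$. By Step 1, the auxiliary game satisfies (R2), so Theorem 4.1 gives $\gamma^{\nu^*}=-K$. For every $p<K(t,z)$, there is thus a pair $(u,b)$ with $|b|\le\lambda$ and
$$\ell\big(Z^{u,\nu^*}_{t,z}(T)\big)\ge p+\int_t^Tb^\top\sigma\,dW\quad\text{a.s.} \tag{5.3}$$
By (2.2), $\alpha:=\sigma^\top b\,\mathbf 1_{[t,T]}$ belongs to $\mathcal A$.

*Step 3. Proof of (5.2).* The suprema in (5.2) are nonincreasing in $\theta$ by Jensen's inequality. By (5.3), each is at least $K(t,z)$.

Suppose that they all exceed $p$. By Markov's inequality, for each $\theta$ there is a pair $(u,b)$ such that
$$\mathbb P\Big(\ell(Z(T))-\int_t^Tb^\top\sigma\,dW<p-\varepsilon\Big)\le e^{-\theta\varepsilon}\qquad\text{for all }\varepsilon>0.$$
Thus condition (d) of Theorem 2.1 holds for the auxiliary game at $(t,z,-p)$. Hence $-p\ge\hat\gamma(t,z)$, that is, $p\le K(t,z)$.

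*Step 4. General $\ell$.* Let
$$\varrho(s,z):=e^{c(T-s)}(1+|z|^2)^k.$$
Choose $k\ge1$ so that $\ell/\varrho(T,\cdot)$ vanishes at infinity, and then $c$ so that $\mathcal L^{u,v}\varrho\le0$ for all $u,v$. For any controls, Itô's formula gives
$$\varrho(T,Z(T))\le\varrho(t,z)+\int_t^T\beta\,dW,\qquad\beta:=\sigma^\top D\varrho\,\mathbf 1_{[t,T]}\in\mathcal A.$$
For $\varepsilon>0$, choose a bounded Lipschitz function $\ell_\varepsilon$ with $|\ell-\ell_\varepsilon|\le\varepsilon\varrho(T,\cdot)$. Replacing $\ell$ by $\ell_\varepsilon$ changes $K(t,z)$ by at most $\varepsilon\varrho(t,z)$. The same holds for the right-hand side of (5.1), as one sees by replacing $\alpha$ with $\alpha-\varepsilon\beta$. Letting $\varepsilon\downarrow0$ proves (5.1). ∎

**Remark 5.2.** Formula (5.1) is not a minimax theorem for expectations, and the moment bound on $\alpha$ is essential. Suppose that every $\alpha$ with $\mathbb E\int|\alpha|^2ds<\infty$ were allowed. By martingale representation, the right-hand side at $t=0$ would then be $\sup_u\mathbb E[\ell(Z^{u,\nu^*}_{0,z}(T))]$, which can exceed $K$.

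For example, take $Z=X^1$ from Section 4.2 and $\ell(z)=|z|$. Then $K(0,0)=0$. Yet for every fixed $\nu$, one of the constant controls $u=\pm1$ gives $\mathbb E|Z(T)|\ge1$. The bound on $\alpha$ prevents the player from hedging the events $A_n$.
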